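# Training beyond the boundary: How far enlarging a Gaussian model can move a Bayes procedure toward minimaxity

Claude

*Autonomous unpublished manuscript*

Statistical procedures trained against a fixed diffuse prior can perform poorly near the boundary of the model. Luedtke *et al.* improved one such procedure by training on a larger model and asked whether this remedy helps in general. We determine its worst-case limits for estimating a $d$-dimensional Gaussian mean in a convex set, under squared error, when training returns the exact posterior mean for a uniform prior. Without enlargement, the largest possible ratio of maximal risk to minimax risk is of order $d$. Adding the best Euclidean margin lowers it to order $d^{3/5}$. Using the best convex enlargement lowers it to $d^{1/6}$, up to logarithmic factors, and no log-concave prior improves this exponent. We also show that the smallest maximal risk over $s$-sparse means among posterior means for log-concave priors, including dependent priors, is of order $s^{2/3}d^{1/3}$.

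## INTRODUCTION

### Motivation and background

Adversarial Monte Carlo meta-learning trains a statistical procedure on datasets simulated from a prior that an adversary keeps revising (*1*). The adversary is difficult to train. When Luedtke *et al.* learned the boundaries of a confidence region for a normal mean and standard deviation, their adversary collapsed, and they replaced it with a fixed diffuse prior. Their procedure performed poorly near one edge of the parameter space, and training on a slightly larger space reduced the problem considerably. They left open whether such an enlargement is generally useful.

This question bears on whether an adversary is needed at all. If every model had a simple enlargement whose uniform prior gave a nearly minimax procedure, then ordinary supervised training could replace the two-player game. We study the question for a Gaussian mean under a convex constraint. To separate it from optimization error, we suppose that training finds the Bayes procedure exactly.

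### Existing work on diffuse priors for constrained models

Tirapongprasert and Ho (*2*, *3*) study training outside the prior's support in simulation-based inference. Their evidence is empirical, and they note that the volume of the added shell grows quickly with dimension.

The uniform prior for a bounded scalar mean was analyzed in (*4*). Hartigan (*5*) proved that the uniform prior on any convex subset of $\mathbb R^d$ gives risk at most $d$ on that set. The minimax risk can be far smaller, and its order is determined by local entropy (*6*). Least squares can miss that order (*7*). Volumes of enlarged convex sets have been related to local Gaussian widths in universal coding (*11*).

Particular log-concave priors have also been examined. Gaussian priors give affine estimators, which are suboptimal on $\ell_1$ balls (*8*). Laplace priors improve on Gaussian priors over spatially inhomogeneous classes (*10*), although at the usual lasso tuning their posteriors contract slowly at sparse vectors (*9*). We are not aware of earlier sharp bounds that optimize over all margins, all convex enlargements, or all log-concave priors.

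### Contributions and organization of this article

For each level of the minimax risk, we give upper and lower bounds on the worst-case performance of three training strategies. The bounds match up to constants for no enlargement and for Euclidean margins. They match up to logarithmic factors for arbitrary convex enlargements.

The lower bounds use a thin cone and an $\ell_1$ ball. The construction of a good convex enlargement combines Maurey's sampling method, Pisier's inequality (*12*), Ball's bodies (*13*), and the recent solution of the slicing problem (*14*, *15*).

We first introduce notation. We then state the results for margins, log-concave priors, and convex enlargements, and discuss their scope. All proofs are in Materials and Methods.

### Enlarged models and the minimax benchmark

We observe $X=\theta+Z$, where $Z\sim N(0,I_d)$. The mean $\theta$ belongs to a known convex body $\Theta$, that is, a compact convex set with nonempty interior. A sample of any size reduces to this case by averaging and rescaling. Define

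$$\mathcal R(T,\theta)=E|T(X)-\theta|^2,\qquad \mathcal R(T,\Theta)=\sup_{\theta\in\Theta}\mathcal R(T,\theta),\qquad \mathcal R^\star(\Theta)=\inf_T\mathcal R(T,\Theta).$$

Let $T_\Pi$ be the posterior mean under a prior $\Pi$, and write $T_K$ when $\Pi$ is uniform on a convex body $K$. Let $B$ denote the Euclidean unit ball. We compare

$$\begin{aligned}
U_{\rm none}(\Theta)&=\mathcal R(T_\Theta,\Theta), & U_{\rm margin}(\Theta)&=\inf_{r\ge0}\mathcal R(T_{\Theta+rB},\Theta),\\
U_{\rm convex}(\Theta)&=\inf_{K\supseteq\Theta}\mathcal R(T_K,\Theta), & U_{\rm lc}(\Theta)&=\inf_{\Pi\text{ log-concave}}\mathcal R(T_\Pi,\Theta).
\end{aligned}$$

Performance is always evaluated on the original model, and $U_{\rm none}\ge U_{\rm margin}\ge U_{\rm convex}\ge U_{\rm lc}\ge\mathcal R^\star$.

Let $\mathcal K(d,R)$ be the class of convex bodies in $\mathbb R^d$ with $\mathcal R^\star(\Theta)\le R$. Throughout, $d$ exceeds a universal constant and $L=\log d$. The symbols $c$ and $C$ denote positive universal constants that may change between appearances, and $\asymp$ denotes equality up to such constants.

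## RESULTS

### Adding a margin to the model

A uniform prior pulls estimates away from narrow parts of a model. A margin weakens this pull, but it also lets noise into directions that the model had nearly excluded. Our first theorem identifies the best balance.

**Theorem 1 (Worst-case risk with and without a margin).** For $2\le R\le d$,

$$\sup_{\Theta\in\mathcal K(d,R)}U_{\rm none}(\Theta)\asymp d,\qquad \sup_{\Theta\in\mathcal K(d,R)}U_{\rm margin}(\Theta)\asymp R^{2/5}d^{3/5}.$$

The margin $r=R^{1/10}d^{2/5}$ achieves the second upper bound for every $\Theta\in\mathcal K(d,R)$.

The upper bound $d$ is Hartigan's. The lower bound for margins holds even though the margin may be tuned to $\Theta$. The same example has a consequence for coverage, one of the criteria used in (*1*).

**Corollary 1 (Coverage at the boundary).** There are a model $\Theta\in\mathcal K(d,2)$ and a boundary point $\theta$ such that, for every $r\ge0$, the uniform prior on $\Theta+rB$ has at least one of the following defects at $\theta$:

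- The equal-tailed 95% posterior interval for the first coordinate has coverage at most $e^{-c\sqrt d}$.
- The posterior mean has risk at least $cd$.

### Limits shared by all log-concave priors

A user could instead reshape the training set or give the prior soft tails. The next theorem covers all such choices that preserve log-concavity. It assumes neither symmetry nor independence.

**Theorem 2 (Log-concave priors and sparse means).** Let $\Pi$ be any log-concave probability measure on $\mathbb R^d$.

(a) For $1\le s\le d$, the maximal risk of $T_\Pi$ over vectors with at most $s$ nonzero coordinates is at least $c\,s^{2/3}d^{1/3}$. A product of Laplace priors attains this order.

(b) For $0<\rho\le d$, the maximal risk of $T_\Pi$ over $\{\theta:\|\theta\|_1\le\rho\}$ is at least $c\min\{\rho^2,\rho^{4/5}d^{1/5}\}$.

For comparison, the minimax risk in part (a) is of order $s\log(ed/s)$.

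### Choosing the best convex enlargement

The obstruction in Theorem 2(b) is, up to logarithms, the worst that any convex model presents.

**Theorem 3 (Worst-case risk of the best convex enlargement).** Let $2\le R\le d$. Every $\Theta\in\mathcal K(d,R)$ satisfies

$$U_{\rm convex}(\Theta)\le C\min\{R^2,\;R^{4/5}d^{1/5}L^5\}.$$

Some $\Theta\in\mathcal K(d,R)$ satisfies

$$U_{\rm convex}(\Theta)\ge U_{\rm lc}(\Theta)\ge cL^{-1}\min\{R^2,\;R^{4/5}d^{1/5}\}.$$

**Corollary 2 (Largest ratio to the minimax risk).** Over all convex bodies in $\mathbb R^d$, the supremum of $U_{\rm none}/\mathcal R^\star$ is of order $d$, and that of $U_{\rm margin}/\mathcal R^\star$ is of order $d^{3/5}$. The suprema of $U_{\rm convex}/\mathcal R^\star$ and $U_{\rm lc}/\mathcal R^\star$ both lie between $cd^{1/6}/L$ and $Cd^{1/6}L^5$.

## DISCUSSION

In this setting, enlarging the model helps by a polynomial factor in the worst case, and the shape of the enlargement matters. When the minimax risk is bounded, some convex enlargement always has bounded maximal risk, whereas the best margin can leave risk of order $d^{3/5}$. Convex enlargement still cannot replace a least favorable prior. On suitable $\ell_1$ balls, every log-concave prior loses a polynomial factor, however it is selected.

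Our results have three limitations. First, they concern the worst case over high-dimensional Gaussian location models, so they do not quantify the gain in the two-parameter experiment of (*1*). Second, the risk bounds concern the posterior mean. They do not cover posterior modes or estimates projected onto $\Theta$ after training. Third, Theorem 3 leaves a logarithmic gap, and we make no claim about the cost of computing its enlargement.

## MATERIALS AND METHODS

### Overview of the tools used

For a compact set $K\subset\mathbb R^m$, let $h_K(z)=\max_{v\in K}\langle z,v\rangle$ and $w(K)=Eh_K(Z)$. Here and below, $Z$ is standard Gaussian in the relevant space. For a convex body $K$, $\operatorname{Cov}(K)$ is the covariance of the uniform distribution on $K$. We write $\|V\|_2=(E|V|^2)^{1/2}$. We use the following results.

**F1)** Marginals of log-concave measures are log-concave. The posterior covariance of a Gaussian mean with unit noise and a log-concave prior is at most $I$ (*16*).

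**F2)** Urysohn's inequality states that $\operatorname{vol}(K)\le\operatorname{vol}(B)\{w(K)/E|Z|\}^m$. Sudakov's inequality states that $K$ contains a $u$-net of size at most $\exp\{Cw(K)^2/u^2\}$ (*12*).

**F3)** For any seminorm $h$ on $\mathbb R^m$ and square-integrable $f:\mathbb R^m\to\mathbb R^m$, the matrix $\Gamma=E[f(Z)Z^\top]$ satisfies $\|h(\Gamma Z)\|_2\le C\log(m+1)\|h(f(Z))\|_2$. This is Pisier's inequality (*12*).

**F4)** For an even log-concave density $f$ and $p\ge1$, the function
$$\rho_p(x)=\Big\{\frac p{f(0)}\int_0^\infty f(tx)t^{p-1}dt\Big\}^{1/p}$$
is the radial function of a symmetric convex body (*13*).

**F5)** If $V$ is a compactly supported log-concave vector in $\mathbb R^m$ with mean zero and covariance $I$, then $A_t=\operatorname{Cov}(V\mid\sqrt tV+Z)$ satisfies $E\operatorname{tr}A_t^2\le Cm$ for all $t>0$ (*14*, *15*).

**F6)** Every convex body in $\mathbb R^m$ satisfies $\det\operatorname{Cov}(K)^{1/2}\le C^m\operatorname{vol}(K)$. This is the slicing theorem (*15*).

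We also use Fano's inequality, Gaussian concentration, and the Gaussian Poincaré inequality.

### Technical results for posterior means and covering numbers

For a log-concave prior on $\mathbb R^m$, put
$$\Lambda(x)=\log\int e^{\langle x,v\rangle-|v|^2/2}\,\Pi(dv).$$
Then $T=\nabla\Lambda$ is the posterior mean, and $A=\nabla^2\Lambda$ is the posterior covariance. By F1, $0\preceq A\preceq I$. Hence both $T$ and $g(x)=x-T(x)$ are 1-Lipschitz, and

$$|g(x)-g(x')|^2\le\langle g(x)-g(x'),x-x'\rangle.\tag{1}$$

Gaussian integration by parts gives

$$E\operatorname{tr}A(\theta+Z)=E\langle T(\theta+Z)-\theta,Z\rangle\le\sqrt{m\,\mathcal R(T,\theta)}.\tag{2}$$

Part (a) of the first lemma is Hartigan's theorem (*5*).

**Lemma 1.** Let $K\subset\mathbb R^m$ be a convex body.

(a) If $\theta\in K$, then $\mathcal R(T_K,\theta)\le m$.

(b) If $\pm M\theta\in K$ with $M\ge2$, then $\mathcal R(T_K,\theta)\le2\mathcal R(T_K,0)+8m/M$.

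*Proof.* For $u\in K$, the field $v\mapsto(v-u)e^{-|x-v|^2/2}$ has nonnegative outward flux through $\partial K$. The divergence theorem gives

$$\langle u-T(x),g(x)\rangle\le m-\operatorname{tr}A(x).\tag{3}$$

Taking $u=\theta$ and $x=\theta+Z$, then averaging and using Eq. 2, proves (a).

For (b), apply Eq. 3 with $(u,x)=(M\theta,\theta+Z)$ and with $(u,x)=(-M\theta,Z)$. Because $\langle g-Z,g\rangle\ge-|Z|^2/4$, both $(M-1)\langle\theta,g(\theta+Z)\rangle$ and $-M\langle\theta,g(Z)\rangle$ are at most $m+|Z|^2/4$. Equation 1 then yields
$$E|g(\theta+Z)-g(Z)|^2\le\frac{15m}{4M}.$$
The claim follows from $T(\theta+Z)-\theta=T(Z)-\{g(\theta+Z)-g(Z)\}$. ∎

The next lemma is the usual local entropy argument; see (*6*). From now on, $\epsilon=\sqrt{8R}$.

**Lemma 2.** Let $\Theta\in\mathcal K(d,R)$ with $R\ge1$, and let $\theta\in\Theta$. For every integer $j\ge0$, the set $\Theta\cap(\theta+2^j\epsilon B)$ can be covered by $e^{34Rj}$ balls of radius $\epsilon$. Moreover, for every $t>0$,
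$$w\big((\Theta-\theta)\cap tB\big)\le C\sqrt R\,(t+\sqrt d).$$

*Proof.* Suppose that $\Theta\cap(\theta+2\epsilon B)$ contains $n\ge2$ points that are $\epsilon$-separated. Fano's inequality gives
$$R\ge\frac{\epsilon^2}4\Big(1-\frac{2\epsilon^2+\log2}{\log n}\Big),$$
so $\log n\le34R$. Shrinking toward $\theta$ shows that, for every $u\ge\epsilon$, the set $\Theta\cap(\theta+2uB)$ is covered by $e^{34R}$ balls of radius $u$ centered in $\Theta$. Iteration proves the covering claim.

For the width, take the least $j$ with $2^j\epsilon\ge t$ and chain along these covers. Level $i$ has at most $e^{34Ri}$ links, each of length at most $4t2^{-i}$. The links contribute at most $Ct\sqrt R$ in total, and the final remainder contributes at most $\epsilon\sqrt d$. ∎

### Technical results for margins

Lemma 3 analyzes a thin cone. A small margin leaves a large bias at its apex, and a large margin creates a large variance.

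**Lemma 3.** Let $0<a\le r_0\le\sqrt d/4$, and suppose that $h^2=(d-1)a/(4r_0)\ge16$. Define
$$\Theta=\{(u,y)\in\mathbb R\times\mathbb R^{d-1}:0\le u\le h,\ |y|\le au/h\}.$$
Then $\mathcal R^\star(\Theta)\le1+a^2$. At $\theta=0$, the uniform prior on $K=\Theta+rB$ has the following properties.

(a) If $r\le r_0$ and $Z_1\ge-h/4$, the posterior law of $(h/2-u)_+$ is stochastically dominated by an exponential law with rate $h/4$. Consequently, $\mathcal R(T_K,0)\ge h^2/32$ whenever $r\le r_0$.

(b) If $r\ge r_0$, then $\mathcal R(T_K,0)\ge r_0^4/(256d)$.

*Proof.* The estimator $(X_1,0)$ has risk at most $1+a^2$. For $z\in\mathbb R^m$, let
$$G_m(\rho)=\int_{\rho B}e^{\langle z,y\rangle-|y|^2/2}dy=\rho^m\int_B\cosh(\rho\langle z,y\rangle)\,e^{-\rho^2|y|^2/2}dy.$$
The hyperbolic cosine is nondecreasing in $\rho$, so

$$(\log G_m)'(\rho)\ge\frac m\rho-\rho\ge\frac m{2\rho}\qquad\text{when }\rho^2\le m/2.\tag{4}$$

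(a) The section of $K$ at height $u$ is a centered ball whose radius $\rho(u)\le2r_0$ is concave in $u$. Translating the side of the cone outward by $r$ gives a segment of the graph of $\rho$ with slope $a/h$. This segment ends at height at least $h-ra/h$, which is at least $h/2$ because $r_0^2\le(d-1)/8$. By concavity, $\rho'\ge a/h$ on $(-r,h/2)$.

The posterior density of $u$ is proportional to $e^{Z_1u-u^2/2}G_{d-1}(\rho(u))$. By Eq. 4, its logarithmic derivative on this interval is at least
$$Z_1-u+\frac{(d-1)a}{4r_0h}=Z_1-u+h\ge h/4.$$
This proves the domination. The posterior mean of $u$ is then at least $h/2-4/h\ge h/4$, on an event of probability at least $1/2$.

(b) Since $K\supseteq r_0B$, Eq. 4 bounds the posterior probability of $(r_0/2)B$ by $G_d(r_0/2)/G_d(r_0)\le1/2$. Hence $|T|^2+\operatorname{tr}A\ge r_0^2/8$ for every dataset. Equation 2 and Lemma 1(a) give $2\sqrt{d\,\mathcal R(T_K,0)}\ge r_0^2/8$. ∎

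**Proof of Theorem 1.** For the lower bounds, use Lemma 3 with $a=\sqrt R/8$, so that $1+a^2\le R$. The choice $r_0=a$ gives $U_{\rm none}\ge cd$. The choice $r_0=(ad^2)^{1/5}/4$ also satisfies the hypotheses, and it gives
$$h^2\asymp r_0^4/d\asymp R^{2/5}d^{3/5}.$$
Every margin therefore has risk at least of this order.

Lemma 1(a) gives $U_{\rm none}\le d$. For the remaining upper bound, put $r=R^{1/10}d^{2/5}\le\sqrt d$ and
$$\lambda=R^{2/5}d^{3/5}=r^4/d=d\sqrt R/r\le d.$$
Translate the true mean to $0$, so that $K=\Theta+rB\supseteq rB$. Define
$$\Lambda(z)=\log\Big\{\frac1{\operatorname{vol}(rB)}\int_Ke^{\langle z,v\rangle-|v|^2/2}dv\Big\},$$
and define $\Lambda_0$ by integrating over $rB$ in place of $K$.

The function $\Lambda-\Lambda_0$ is nonnegative and has Hessian at most $I$. A unit gradient step therefore shows that $|\nabla(\Lambda-\Lambda_0)|^2\le2(\Lambda-\Lambda_0)$. Thus

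$$\mathcal R(T_K,0)\le2E|T_{rB}(Z)|^2-4E\Lambda_0(Z)+4E\Lambda(Z).\tag{5}$$

We first bound the two terms that involve the ball. A coordinate of a uniform point on the unit sphere has moment generating function
$$\phi(x)=\sum_{j\ge0}\frac{b^j}{j!}\prod_{i=0}^{j-1}(1+2i/d)^{-1},\qquad b=\frac{x^2}{2d}.$$
The products are nonincreasing in $j$, so $0\le\phi'(x)/\phi(x)\le x/d$ for $x\ge0$. They are also at least $e^{-j(j-1)/d}$, so Jensen's inequality for a Poisson variable gives $\log\phi(x)\ge b-b^2/d$.

Conditioning on the radius $\rho=|v|\le r$, the first bound gives $|T_{rB}(z)|\le r^2|z|/d$. The second gives $E\log\phi(\rho|Z|)-\rho^2/2\ge-r^4/d$. Jensen's inequality over $\rho$ now shows that
$$E|T_{rB}(Z)|^2\le\lambda,\qquad E\Lambda_0(Z)\ge-\lambda.$$

To bound $E\Lambda(Z)$, write $v=y+\nu$, where $y=y(v)$ is the projection of $v$ onto $\Theta$. Since $0\in\Theta$, we have $\langle y,\nu\rangle\ge0$. Using $Ee^{\langle Z,\nu\rangle-|\nu|^2/2}=1$ and Jensen's inequality,

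$$E\Lambda(Z)\le E\sup_{y\in\Theta}\{\langle Z,y\rangle-|y|^2/4\}+\log\frac{\int_Ke^{-|y(v)|^2/4}dv}{\operatorname{vol}(rB)}.\tag{6}$$

For integers $t\ge1$, set $\Theta_t=\Theta\cap tB$ and $w_t=w(\Theta_t)$. Lemma 2 gives
$$w_t\le\sqrt d\,w_t/r\le C(\lambda+t\sqrt\lambda).$$
Split both terms in Eq. 6 according to $t-1\le|y|\le t$. Because $h_{\Theta_t}$ is $t$-Lipschitz, Gaussian concentration bounds the first term by
$$4\log\sum_{t\ge1}\exp\{w_t/4+t^2/32-(t-1)^2/16\}\le C\lambda.$$
By F2, $\operatorname{vol}(\Theta_t+rB)\le\operatorname{vol}(rB)\exp(C\sqrt d\,w_t/r)$. The second term is therefore at most
$$\log\sum_{t\ge1}\exp\{C\lambda+Ct\sqrt\lambda-(t-1)^2/4\}\le C\lambda.$$
Substitution into Eq. 5 completes the proof. ∎

**Proof of Corollary 1.** Apply Lemma 3 with $a=1$ and $r_0=\sqrt d/4$, so that $h^2\asymp\sqrt d$. If $r\ge r_0$, the risk at the apex is at least $cd$. If $r\le r_0$ and $Z_1\ge-h/4$, the posterior probability of $u\le h/4$ is at most $e^{-h^2/16}<0.025$, so the interval excludes zero. Its coverage is thus at most $P(Z_1<-h/4)\le e^{-h^2/32}$. ∎

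### Technical results for log-concave priors

Small risk at zero forces the posterior to be narrow. Lemma 4 shows that a narrow log-concave posterior cannot follow many different shifts of the data.

**Lemma 4.** Let $\Pi$ be log-concave, with $\mathcal R(T_\Pi,0)\le\lambda$ for some $\lambda>0$. Suppose that $1\le s\le d$ and
$$800\le t\le(d/\lambda)^{1/4}/800.$$
Then some $s$-sparse $\theta$ with $\|\theta\|_\infty\le t$ satisfies $\mathcal R(T_\Pi,\theta)\ge st^2/40000$.

*Proof.* Put $\sigma=(\lambda/d)^{1/4}$. By Eq. 2, there is a set $S$ of $s$ coordinates with $E\sum_{i\in S}A_{ii}(Z)\le s\sigma^2$. With probability at least $1/2$, the realized noise $z$ satisfies $\sum_{i\in S}A_{ii}(z)\le2s\sigma^2$. Fix such a $z$.

For $\theta\in[-t,t]^S$, extended by zero outside $S$, let $\mu_\theta$ be the posterior law of the coordinates in $S$ given $X=z+\theta$. Let $b_\theta$ be its mean. Chebyshev's inequality and $A\preceq I$ give
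$$\mu_0(b_0+2\sigma\sqrt s\,B)\ge\tfrac12,\qquad\mu_\theta(b_\theta+\sqrt{2s}\,B)\ge\tfrac12.$$
Because $\nabla^2\Lambda\preceq I$, we have $\mathrm{KL}(\mu_\theta\|\mu_0)\le|\theta|^2/2\le st^2/2$. Data processing applied to the second event yields
$$\mu_0(b_\theta+\sqrt{2s}\,B)\ge\tfrac14e^{-st^2}.$$

Take the Minkowski combination of the two balls with weights $1-\eta$ and $\eta=t^{-2}$. Log-concavity of $\mu_0$ gives
$$\mu_0\big(b_0+\eta(b_\theta-b_0)+2\sqrt s\,(\sigma+\eta)B\big)\ge\tfrac14e^{-s}.$$
At most $4e^s$ of these balls can be disjoint. Hence all the means $b_\theta$ lie in at most $4e^s$ balls of radius
$$4\sqrt s\,(\sigma t^2+1)\le t\sqrt s/100.$$

The values of $\theta$ with $|b_\theta-\theta|\le t\sqrt s/100$ therefore lie in at most $4e^s$ balls of radius $t\sqrt s/50$. A ball of radius $\sqrt s$ in $\mathbb R^s$ has volume at most $(2\pi e)^{s/2}$. These values thus occupy at most a fraction $4(e\sqrt{2\pi e}/100)^s<1/2$ of the cube. Averaging over the noise and an independent uniform $\theta$ proves the lemma. ∎

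**Proof of Theorem 2.** In each part, let $\lambda$ be the maximal risk. We may assume that $(d/\lambda)^{1/4}\ge800^2$, since otherwise $\lambda\ge cd$ and the lower bound holds.

For (a), Lemma 4 with $t=(d/\lambda)^{1/4}/800$ gives $\lambda\ge cs\sqrt{d/\lambda}$, which is the stated bound.

For attainment, give the coordinates independent prior densities proportional to $e^{-a|v|}$, where $a=(d/s)^{1/6}\ge1$. In one coordinate, the logarithm of the marginal density is $a$-Lipschitz, so $|g|\le a$ and the risk is at most $2+2a^2$.

At a zero coordinate, $T(z)=E[\,|v|\tanh(z|v|)\mid z]$, so $|T(z)|\le|z|E[v^2\mid z]$. If $|z|\le a/2$, the posterior density of $|v|$ has logarithmic derivative at most $-a/2$, and hence $E[v^2\mid z]\le8/a^2$. For other $z$, use $|T(z)|\le|z|$. The risk at a zero coordinate is therefore at most $C/a^4$. The total risk is at most $C(sa^2+d/a^4)\le Cs^{2/3}d^{1/3}$.

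For (b), if $\rho<800$, a two-point comparison gives $\lambda\ge c\rho^2$ for any estimator. Otherwise, apply Lemma 4 with
$$t=\min\{\rho,(d/\lambda)^{1/4}/800\},\qquad s=\lfloor\rho/t\rfloor.$$
The resulting $\theta$ belongs to the $\ell_1$ ball, so $\lambda\ge c\rho t$. Solving this inequality proves (b). ∎

### Technical results for convex enlargements

Lemmas 5 and 6 show that, outside a subspace of small dimension, the model is close to a set of small Gaussian width. Lemma 7 encloses a projection of such a set in a body with small covariance. Lemma 8 bounds the risk at the center of that body. The maximal-volume simplex in Lemma 5 and the repeated removal of subspaces are classical devices from convex geometry; see (*12*).

**Lemma 5.** Let $\Theta\in\mathcal K(d,R)$ with $2\le R\le d$. After a translation that places $0$ in $\Theta$, there is a subspace $F_0$ of dimension at most $3R$ with the following property. The projection $\Theta'$ of $\Theta$ onto $F_0^\perp$ lies in $20R\,B$ and can be covered by $e^{CRL}$ balls of radius $2\epsilon$.

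*Proof.* Put $k=\lceil2R\rceil$. If $k\ge d$, take $F_0=\mathbb R^d$. Otherwise, choose a $k$-dimensional simplex of maximal volume in $\Theta$. Translate its vertices to $0,\theta_1,\dots,\theta_k$, and let $F_0$ be their span.

Let $h_i$ be the distance from $\theta_i$ to the span of the other vertices. Write any $\theta\in\Theta$ as $\sum_ia_i\theta_i+y$ with $y\perp F_0$. Replacing $\theta_i$ by $\theta$ cannot increase the volume, so $a_i^2h_i^2+|y|^2\le h_i^2$. Thus $|a_i|\le1$ and $|y|\le D:=\min_ih_i$.

Consider the prior on $F_0$ under which the $a_i$ are independent with density $2k\sin^2(\pi ka)$ on $[0,1/k]$. It is supported in $\Theta$, and its Fisher information matrix has trace
$$\mathcal J=4\pi^2k^2\sum_ih_i^{-2}\le4\pi^2k^3/D^2.$$
The van Trees inequality (*17*) bounds its Bayes risk below by $k^2/(k+\mathcal J)$. This risk is at most $R\le k/2$, so $D\le2\pi k\le20R$.

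For the covering bound, divide $[-1,1]^k$ into $(4k)^k$ cubes of side $1/(2k)$. Suppose that the coefficient vector of $\theta$ lies in the cube with center $a^*$. The point $\sum_i\{a_i^*-a_i+1/(4k)\}\theta_i$ belongs to the simplex, so its midpoint with $\theta$ belongs to $\Theta$. That midpoint is
$$\tfrac12\sum_i\{a_i^*+1/(4k)\}\theta_i+y/2.$$
For each cube, the vectors $y/2$ therefore form a translate of a subset of $\Theta$ of diameter at most $20R$. Lemma 2 covers this subset by $e^{CRL}$ balls of radius $\epsilon$. Taking the union over cubes proves the claim. ∎

**Lemma 6 (Reducing the width of a net).** Let $K_0\subset\mathbb R^m$, $m\le d$, be compact, convex, and symmetric. Let $N\subset K_0$ be a symmetric $\delta$-net containing $0$, with $\log|N|\le\ell$ and $2\le\ell\le d^2$. There is an orthogonal projection $Q$, with kernel of dimension at most $C\ell$, such that
$$w(QN)\le\tfrac12w(N)+CL^4\delta\sqrt\ell.$$

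*Proof.* Put $W=w(N)$ and $J=\lceil\log_2\ell\rceil\le CL$. By F2, for $0\le j\le J$ there are $CW2^{-j/2}$-nets $N_j\subset N$ with $\log|N_j|\le2^j$. We may take $N_J=N$. We may also take $N_0=\{0\}$, because $\max_{p\in N}|p|\le CW$.

Taking differences of nearest points in successive nets, write each $p\in N$ as $\sum_{j=1}^JD_j(p)$. Each $D_j(p)$ belongs to $2K_0$ and has norm at most $CW2^{-j/2}$. The map $D_j$ takes at most $\exp(2^{j+1})$ values.

*Step 1: Sampling.* Let $y=y(Z)$ be any measurable map into $\operatorname{conv}N$. Represent it as $E[p\mid Z]$ for a random $p\in N$, and fix an integer $q\ge1$. For each $j$, average $D_j$ over $q2^{J-j}$ copies of $p$, with all copies independent given $Z$. Let $\bar y$ be the sum of these $J$ averages. Then
$$E[\bar y\mid Z]=y,\qquad E|\bar y-y|^2\le\frac{CJW^2}{q\ell},\qquad\bar y\in2JK_0,$$
and $\bar y$ takes at most $e^{4Jq\ell}$ values. Round $\bar y$ to a point $\tilde y\in2JN$ with $|\bar y-\tilde y|\le2J\delta$.

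Any random vector $V$ taking at most $e^b$ values, $b\ge1$, satisfies $E\langle Z,V\rangle\le C\sqrt b\,\|V\|_2$. This follows from the Cauchy–Schwarz inequality after maximizing over the possible directions of $V$. Applying this bound to $\tilde y$ and to $\bar y-\tilde y$ gives

$$E\langle Z,y\rangle\le C\sqrt\ell\,\|y\|_2+\Delta,\qquad\Delta=C\big(W\sqrt{J/q}+\sqrt q\,J^{3/2}\delta\sqrt\ell\big).\tag{7}$$

*Step 2: Linearization.* Set $\beta=\ell/\Delta$, and let $y(z)$ attain
$$\Phi(z)=\max_{y\in\operatorname{conv}N}\{\langle z,y\rangle-\beta|y|^2/2\}.$$
First-order optimality gives
$$\Phi(z)=h_N(z-\beta y(z))+\beta|y(z)|^2/2,$$
and both terms on the right are nonnegative. Equation 7 implies $E\Phi(Z)\le C\ell/\beta+\Delta\le C\Delta$. It follows that $E|y|^2\le C\Delta^2/\ell$ and $E|\beta y|^2\le C\ell$. Since $\nabla\Phi=y$, the Gaussian Poincaré inequality gives $\|\Phi(Z)\|_2\le C\Delta$.

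Let $\Gamma=E[\beta y(Z)Z^\top]$. Bessel's inequality gives $\|\Gamma\|_F^2\le C\ell$. Applying F3 to $f(z)=z-\beta y(z)$ gives
$$Eh_N((I-\Gamma)Z)\le CL\Delta.$$

Let $Q$ project onto the span of the left singular vectors of $I-\Gamma$ with singular value at least $1/2$. Every other left singular vector $e$ satisfies $|\Gamma^\top e|\ge1/2$, so $\dim\ker Q\le C\ell$. Moreover, $Q\preceq4(I-\Gamma)(I-\Gamma)^\top$. Jensen's inequality for Gaussian vectors with ordered covariances gives
$$w(QN)=Eh_N(QZ)\le CL\Delta.$$
Taking $q$ to be a sufficiently large constant multiple of $\lceil L^3\rceil$ proves the lemma. ∎

**Lemma 7.** Let $H\subset\mathbb R^m$, $m\ge2$, be a symmetric convex body with $\sigma\sqrt m\,B\subseteq H$ and $w(H)\le2\sigma m$. There are a subspace $V$ of dimension $m'=\lceil m/2\rceil$ and a symmetric convex body $K\subset V$ such that $P_VH\subseteq K$ and $\operatorname{Cov}(K)\preceq C\sigma^2I$. Here $P_V$ denotes orthogonal projection onto $V$.

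*Proof.* Let $\sigma_1^2\le\dots\le\sigma_m^2$ be the eigenvalues of $\operatorname{Cov}(H)$, and let $V$ be spanned by the first $m'$ eigenvectors. Let $f$ be the marginal density on $V$ of the uniform distribution on $H$. Put $p=m'+2$, and let $K'$ be the body given by F4.

Integration in polar coordinates gives
$$\int_{K'}xx^\top dx=f(0)^{-1}\int xx^\top f(x)\,dx.$$
The value $\rho_p(x)$ is the $L^p$ norm of a variable with survival function $t\mapsto f(tx)/f(0)$. Hence $\rho_p\ge\rho_{m'}$, and a second polar integration gives $\operatorname{vol}(K')\ge1/f(0)$. Therefore $\operatorname{Cov}(K')\preceq\operatorname{Cov}(H)|_V$.

For $x\in P_VH$ and $0\le t\le1$, convexity of $H$ gives $f(tx)\ge(1-t)^{m-m'}f(0)$. Integrating over $t\le1/2$ shows that $\rho_p(x)\ge1/4$. Thus $K=4K'$ contains $P_VH$, and $\operatorname{Cov}(K)\preceq16\sigma_{m'}^2I$.

It remains to bound $\sigma_{m'}$. Since $K$ contains a ball of radius $\sigma\sqrt m$, its volume is at least $(c\sigma)^{m'}$. Gaussian laws maximize entropy for a given covariance, so $\prod_{i\le m'}\sigma_i\ge(c\sigma)^{m'}$. On the other hand, F6 and F2 give $\prod_{i\le m}\sigma_i\le(C\sigma)^m$. Dividing these inequalities and using $m-m'\ge m/3$ yields $\sigma_{m'}\le C\sigma$. ∎

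**Lemma 8.** If $K\subset\mathbb R^m$ is a symmetric convex body with $\operatorname{Cov}(K)\preceq\sigma^2I$, then $\mathcal R(T_K,0)\le Cm\sigma^4$.

*Proof.* For a bounded random vector $Y$, define
$$e_Y(t)=E\big|E[Y\mid\sqrt tY+Z]\big|^2,\qquad D_Y(t)=\mathrm{KL}(\sqrt tY+Z\,\|\,Z).$$
The function $e_Y$ is nondecreasing. The standard Gaussian channel identities (*15*, *18*) state that
$$D_Y'=e_Y/2,\qquad e_Y'(t)=E\operatorname{tr}\{\operatorname{Cov}(Y\mid\sqrt tY+Z)^2\}.$$

Let $Y$ be uniform on $K$, with covariance $\Sigma$, and put $Y_0=\Sigma^{-1/2}Y$. By F5, $e_{Y_0}(t)\le Cmt$, and so $D_{Y_0}(t)\le Cmt^2$.

Let $S=\Sigma^{1/2}/\sigma$, and let $Z'$ be independent standard Gaussian noise. The channel $x\mapsto Sx+(I-S^2)^{1/2}Z'$ preserves the standard Gaussian law and sends the law of $\sigma\sqrt t\,Y_0+Z$ to that of $\sqrt t\,Y+Z$. Data processing therefore gives $D_Y(2)\le Cm\sigma^4$. In particular,
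$$E|T_K(Y+Z)|^2=e_Y(1)\le2D_Y(2)\le Cm\sigma^4.$$

Talagrand's inequality (*19*) couples $Y+Z$ to a standard Gaussian vector with mean squared distance at most $2D_Y(1)\le Cm\sigma^4$. Since $T_K$ is 1-Lipschitz, the result follows. ∎

**Proof of Theorem 3.** For the lower bound, let $\Theta$ be the $\ell_1$ ball of radius $\rho=cR/\sqrt L$. The projection $\hat\theta$ of $X$ onto $\Theta$ satisfies
$$|\hat\theta-\theta|^2\le\langle Z,\hat\theta-\theta\rangle\le2\rho\|Z\|_\infty.$$
Hence $\mathcal R^\star(\Theta)\le R$ when $c$ is small enough, and Theorem 2(b) gives the claim.

For the upper bounds, we use products of convex bodies in orthogonal subspaces. The posterior factors over such a product, so the risks of the components add.

Apply Lemma 5. The product of a sufficiently large ball in $F_0$ and the ball of radius $20R$ in $F_0^\perp$ contains $\Theta$. By Lemma 1(a), its posterior mean has maximal risk at most $3R+(40R)^2$. This proves the bound $CR^2$.

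For the other bound, let $K_0=\Theta'-\Theta'$, which contains $\Theta'$. By Lemma 5, it has a symmetric $\delta$-net $N$ containing $0$, with
$$\delta=8\epsilon,\qquad\log|N|\le\ell=CRL,\qquad w(N)\le Cd^{3/2}.$$
Apply Lemma 6 repeatedly, each time within the range of the preceding projection. Its hypotheses are preserved under projection. After $CL$ steps, we obtain a subspace $F$ and a symmetric convex set $H\subset F^\perp$, the convex hull of the projected net, such that

$$\dim F\le CRL^2,\qquad P_{F^\perp}\Theta\subseteq H+\delta B,\qquad w(H)\le W:=CRL^5.\tag{8}$$

Set $\lambda=W^{4/5}d^{1/5}$. If $W\ge d$, Lemma 1(a) already gives the required bound. We may therefore assume that $\lambda\ge W$.

Starting from $G_0=F^\perp$, repeat the following construction while $m_i=\dim G_i\ge2\lambda$. Within $G_i$, define
$$\sigma_i=\frac W\lambda+\frac\delta{\sqrt{m_i}},\qquad H_i=\frac{m_i}\lambda P_{G_i}H+\sigma_i\sqrt{m_i}\,B.$$
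Then $w(H_i)\le2\sigma_im_i$. Lemma 7 provides a subspace $V_i\subset G_i$ and a symmetric body $K_i\supseteq P_{V_i}H_i$ with covariance at most $C\sigma_i^2I$. Let $G_{i+1}$ be the orthogonal complement of $V_i$ in $G_i$.

The dimensions at least halve, so there are at most $CL$ steps. Also, $\sum_im_i\le2d$ and $\sum_im_i^{-1}\le1/\lambda$. Let $F'$ be the sum of $F$ and the last remaining subspace, so that $\dim F'\le C\lambda$. Define $K$ as the product of the bodies $K_i$ and a ball in $F'$ containing $P_{F'}(\Theta+\delta B)$. By Eq. 8, $K\supseteq\Theta$.

Fix $\theta\in\Theta$. By Eq. 8, there is a point $\theta'=P_F\theta+p$ with $p\in H$ and $|\theta-\theta'|\le\delta$. Each $K_i$ contains $\pm(m_i/\lambda)P_{V_i}\theta'$. Lemmas 1 and 8 give
$$\mathcal R(T_K,\theta')\le\dim F'+\sum_i(Cm_i\sigma_i^4+8\lambda)\le C\Big(L\lambda+\frac{dW^4}{\lambda^4}+\frac{\delta^4}\lambda\Big)\le CL\lambda.$$
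Finally, $T_K(\theta+Z)-\theta=Z-g(\theta+Z)$, and $g$ is 1-Lipschitz. Hence
$$\mathcal R(T_K,\theta)\le2\mathcal R(T_K,\theta')+2\delta^2\le CL\lambda\le CR^{4/5}d^{1/5}L^5.\qquad∎$$

**Proof of Corollary 2.** The lower bounds follow from Theorem 1 with $R=2$ and Theorem 3 with $R=d^{1/6}$.

For the upper bounds, a two-point comparison gives $\mathcal R^\star(\Theta)\ge c\min\{1,\operatorname{diam}(\Theta)^2\}$. If the diameter is at most one, all four ratios are bounded, because $U_{\rm none}\le\operatorname{diam}(\Theta)^2$. Otherwise, apply Theorems 1 and 3 with $R=\max\{2,\mathcal R^\star(\Theta)\}\asymp\mathcal R^\star(\Theta)$, and use $\min\{R,(d/R)^{1/5}\}\le d^{1/6}$. ∎

## REFERENCES AND NOTES

1. A. Luedtke, M. Carone, N. Simon, O. Sofrygin, Learning to learn from data: Using deep adversarial learning to construct optimal statistical procedures. *Sci. Adv.* **6**, eaaw2140 (2020).
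2. C. Tirapongprasert, M. Ho, Learning at the edge: Tailed-uniform sampling for robust simulation-based inference. arXiv:2601.17120 (2026).
3. C. Tirapongprasert, M. Ho, Don't cut corners: How training outside the prior makes simulation-based inference more robust. arXiv:2608.12470 (2026).
4. C. Gatsonis, B. MacGibbon, W. Strawderman, On the estimation of a restricted normal mean. *Stat. Probab. Lett.* **6**, 21–30 (1987).
5. J. A. Hartigan, Uniform priors on convex sets improve risk. *Stat. Probab. Lett.* **67**, 285–288 (2004).
6. M. Neykov, On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inf. Theory* **69**, 1244–1260 (2023).
7. S. Chatterjee, A new perspective on least squares under convex constraint. *Ann. Stat.* **42**, 2340–2381 (2014).
8. D. L. Donoho, R. C. Liu, B. MacGibbon, Minimax risk over hyperrectangles, and implications. *Ann. Stat.* **18**, 1416–1437 (1990).
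9. I. Castillo, J. Schmidt-Hieber, A. van der Vaart, Bayesian linear regression with sparse priors. *Ann. Stat.* **43**, 1986–2018 (2015).
10. S. Agapiou, S. Wang, Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli* **30**, 878–910 (2024).
11. J. Mourtada, Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279 (2023).
12. G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry* (Cambridge Univ. Press, 1989).
13. K. Ball, Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.* **88**, 69–84 (1988).
14. Q. Guan, A note on Bourgain's slicing problem. arXiv:2412.09075 (2024).
15. B. Klartag, J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* **35** (2025); arXiv:2412.15044.
16. H. J. Brascamp, E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22**, 366–389 (1976).
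17. R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79 (1995).
18. D. Guo, S. Shamai, S. Verdú, Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* **51**, 1261–1282 (2005).
19. M. Talagrand, Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**, 587–600 (1996).
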